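\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{Optimal finite-valued observables for testing Gibbs distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Gibbs measures are to be distinguished from a time series $h(x),h(Tx),\dots,h(T^{n-1}x)$. We ask what can be achieved if the continuous observable $h$ may be chosen freely, but takes only $k$ values. For minimax tests and Bayes solutions there is a threshold, given by an entropy $s$ of the likelihood ratio. If $\log k>s$, some observable is as good as the full symbolic orbit, up to a constant factor in the risk. If $\log k<s$, every observable loses an exponential factor. In particular two values suffice for all Markov measures. For tests based on Birkhoff sums there is a different obstruction, which comes from periodic orbits. We compute the best exponent of these tests from a finite colouring problem. It is at least $1-1/k$ times the Chernoff exponent, and this constant is sharp.
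\end{abstract}

\section{Introduction}\label{sec:1}

Let $\Omega\subset\{1,\dots,d\}^{\mathbb Z_+}$ be a topologically mixing one-step subshift of finite type with more than one point, and let $T$ be the shift. Let $\mu_0\ne\mu_1$ be Gibbs measures on $\Omega$ with H\"older Jacobians $J_0,J_1>0$, normalized by $\sum_{Ty=x}J_i(y)=1$. We write $S_nF=F+\dots+F\circ T^{n-1}$, denote the pressure by $P$, and put
\[
\psi=\log J_1-\log J_0,\qquad f(t)=P(\log J_0+t\psi),\qquad C=-\min_{0\le t\le 1}f(t)>0 .
\]

Denker, Lopes and Lopes \cite{DLL} pose the problem of testing $\mu_0$ against $\mu_1$ from a finite time series $h(x),\dots,h(T^{n-1}x)$. They solve it for $h(x)=x_0$, that is, when the Markov partition is observed. In that case the minimax risk $\mathcal R_n$ equals $e^{-nC+o(n)}$. Their tests use the measures of cylinders, and have the same exponents as the tests of \cite{FLL}, which use Birkhoff sums.

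In this note the observable is the unknown. \emph{How many values must $h$ take in order that nothing is lost? Do the two kinds of tests still agree when $h$ takes few values?}

Some regularity is needed, because the indicator of a Borel set separating $\mu_0$ from $\mu_1$ has risk zero. For $k\ge2$ let $\mathcal O_k$ be the set of continuous maps $h:\Omega\to\{0,\dots,k-1\}$. Such a map depends only on the first $L$ coordinates, for some $L$ which we call its window. The word $(h(x),\dots,h(T^{n-1}x))$ is the \emph{record} of $x$. Its law under $\mu_i$ is $P^h_{i,n}$, and $\mathcal R_n(h)$ is the minimax risk for testing $P^h_{0,n}$ against $P^h_{1,n}$. Note that one and the same $h$ is used at all times and for all $n$.

The first answer involves an entropy of the function $\psi$. Let $X$ be the two-sided version of $\Omega$. For a H\"older function $F$ on $\Omega$, and points $x,x'\in X$ which differ in finitely many coordinates, put
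\[
D_F(x,x')=\sum_{j\in\mathbb Z}\big(F(T^jx')-F(T^jx)\big).
\]
Let $u,v$ be admissible words with the same length, the same first letter and the same last letter. We call them \emph{$F$-equivalent}, $u\sim v$, if $D_F(x,x')=0$ whenever $x'$ is obtained from $x$ by replacing an occurrence of $u$ with $v$. Let $\kappa_n(F)$ be the number of classes of words of length $n$, and
\[
s(F)=\lim_{n\to\infty}\frac1n\log\kappa_n(F).
\]
One has $s(\psi)=0$ for Markov measures of any order, while $s(\psi)$ equals the topological entropy of $\Omega$ for generic Gibbs measures (Lemma \ref{lem:2.1}).

\begin{theorem}\label{theo:1.1}
Let $k\ge2$.
\begin{enumerate}
\item For every $\varepsilon>0$ there are $h\in\mathcal O_2$ and $K$ such that $\mathcal R_n(h)\le Ke^{\varepsilon n}\mathcal R_n$ for all $n$.
\item If $s(\psi)<\log k$, there are $h\in\mathcal O_k$ and $K$ such that
\[
K^{-1}\mathcal R_n\le\mathcal R_n(h)\le K\mathcal R_n\qquad\mbox{for all }n.
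\]
\item If $s(\psi)>\log k$, or more generally if $\kappa_n(\psi)/k^n$ is unbounded, then every $h\in\mathcal O_k$ satisfies
\[
\liminf_{n\to\infty}\frac1n\log\mathcal R_n(h)>-C .
\]
\end{enumerate}
The same holds for the Bayes risk of any prior with positive weights.
\end{theorem}

Thus we can tell whether a lossless $k$-valued observable exists, except when $s(\psi)=\log k$ and $\kappa_n(\psi)=O(k^n)$. That case is not decided here.

For the second question let $\pi_hx=(h(T^jx))_{j\ge0}$, a point of $\Sigma_k=\{0,\dots,k-1\}^{\mathbb Z_+}$. A \emph{Birkhoff test} for $h$ rejects $\mu_0$ when $S_nG>c_n$. Here $G=g\circ\pi_h$ for a locally constant $g:\Sigma_k\to\mathbb R$, and $c_n/n$ converges to some $c$ with $\int G\,d\mu_0<c<\int G\,d\mu_1$. The exponent of the test is the lower limit of $-\frac1n\log$ of its risk. Let $B(h)$ be the supremum of these exponents, and $B(h)=0$ if there is no such test.

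The number $B(h)$ has two more meanings (Proposition \ref{prop:4.2}). It is the Chernoff information rate of the observed processes. It is also the best exponent of \emph{all} tests if a fixed, sufficiently large number of consecutive observations is missing at the least favourable place.

Let $\Per_M$ be the set of periodic points of $\Omega$ of period at most $M$. For a periodic point $p$ let $I_i(p)$ be the average of $-\log J_i$ over its orbit. A \emph{$k$-colouring} of $\Per_M$ is a map $\Phi:\Per_M\to\Sigma_k$ which commutes with the shifts. There are finitely many of them. Put
\begin{equation}\label{eq:1.1}
C_k(M)=\max_{0\le t\le1}\ \max_{\Phi}\ \min\Big\{-f(t),\ \min_{\Phi(p)=\Phi(q)}\big[(1-t)I_0(p)+tI_1(q)\big]\Big\}.
\end{equation}

\begin{theorem}\label{theo:1.2}
The number $C_k=C_k(M)$ is the same for all $M\ge M_0$, where $M_0$ is given in Lemma \ref{lem:5.1}, and
\[
\sup_{h\in\mathcal O_k}B(h)=C_k .
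\]
Moreover
\[
\Big(1-\frac1k\Big)C\le C_k\le C,
\]
and the constant $1-1/k$ cannot be improved, even for Bernoulli measures.
\end{theorem}

So the two kinds of tests do not agree. For Bernoulli measures the Neyman-Pearson tests of a suitable binary observable have the full exponent $C$. The Birkhoff tests of all binary observables, however long their windows, may stay below $C/2+\varepsilon C$.

\begin{example}\label{ex:1.3}
Let $Tx=10x \bmod 1$ and let $\mu_0$ be Lebesgue measure. Suppose that under $\mu_1$ the digits form a Markov chain with positive transition probabilities. Then there is a finite union $A$ of decimal intervals such that the list of times $j<n$ with $T^jx\in A$ gives the same risk as the first $n$ digits of $x$, up to a constant factor. For a generic H\"older potential defining $\mu_1$, on the other hand, every partition of the interval into at most nine such sets has an exponent smaller than $C$.
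\end{example}

The choice of an observable with few values is known in detection theory as quantizer design \cite{Tsi}. For independent samples which are quantized one at a time, the sharp general result is due to Bhatt, Nazer, Ordentlich and Polyanskiy \cite{BNOP} and to Pensia, Jog and Loh \cite{PJL}: a logarithmic factor can be lost in the squared Hellinger distance, and no more. Hence such quantizers guarantee no fixed fraction of $C$. Correlated samples and finely quantized data are treated in \cite{VB}. An encoder with a clock, in contrast, can cut the sample into long blocks and report a summary of each, which approaches the optimal exponent at a vanishing rate (see \cite{IKST}). An observable has memory but no clock. In coding with an average distortion criterion the clock is irrelevant \cite{GNO}. Theorem \ref{theo:1.2} shows that for large deviations it matters, and says by how much. We know of no earlier determination of the optimal exponents in this class.

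Our observables are built with the marker method of Krieger \cite{Kr} and Boyle \cite{Boy}; see also \cite{LM}, and \cite{Mac} for a recent use in zero-error coding. Krieger's theorem preserves the whole orbit, under one condition on entropy and one on periodic points. Here only a Birkhoff sum has to be preserved, and the two theorems above contain the counterparts of these two conditions. The proof of Theorem \ref{theo:1.1}(3) exchanges words with equal images, a device familiar from the theory of relative equilibrium states \cite{AQ}, \cite{Ant}.

Section \ref{sec:2} contains the coding construction, and Section \ref{sec:3} the proof of Theorem \ref{theo:1.1}. In Section \ref{sec:4} we find a variational formula for $B(h)$, and in Section \ref{sec:5} we maximize it. The standard facts which we use are stated in two appendices, Sections \ref{sec:6} and \ref{sec:7}. The letter $K$ stands for constants which do not depend on $n$.

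\section{Coding of Birkhoff sums}\label{sec:2}

For a H\"older function $F$ let $\var_jF$ be its largest oscillation on a cylinder of length $j$, and $V(F)=\sum_{j\ge1}\var_jF$. The average of $F$ over the orbit of a periodic point $p$ is written $\overline F(p)$. We identify one-sided and two-sided periodic sequences.

\begin{lemma}\label{lem:2.1}
Let $F$ be H\"older continuous.
\begin{enumerate}
\item If $u\sim v$, $u'\sim v'$ and $uu'$ is admissible, then $uu'\sim vv'$. Hence $\kappa_{n+n'}\le\kappa_n\kappa_{n'}$, and $s(F)$ exists.
\item If $x,x'\in X$ and $x_{[0,n)}\sim x'_{[0,n)}$, then $|S_nF(x)-S_nF(x')|\le2V(F)$. If $w\sim w'$ and $ww$ is admissible, then $\overline F(w^\infty)=\overline F(w'^\infty)$.
\item If $F$ is locally constant, then $s(F)=0$.
\item If distinct periodic orbits have distinct averages $\overline F$, then $s(F)$ is the topological entropy of $\Omega$.
\end{enumerate}
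\end{lemma}

\begin{proof}
1. Make the two replacements one after the other.

2. Let $x''$ agree with $x'$ on $[0,n)$ and with $x$ elsewhere. In the vanishing sum $D_F(x,x'')$ the terms with $j\ge n$ are zero, and those with $j<0$ contribute at most $V(F)$. Thus $|S_nF(x)-S_nF(x'')|\le V(F)$, and clearly $|S_nF(x'')-S_nF(x')|\le V(F)$. For the second claim apply this to $w^e\sim w'^e$ and let $e\to\infty$.

3. Let $F$ depend on $L$ coordinates. The class of a word of length $n\ge L$ is determined by its first $L$ letters, its last $L$ letters and the number of occurrences of each word of length $L$. So $\kappa_n$ grows at most polynomially.

4. By mixing there is $n_0$ such that for each word $u$ some word $w$ of length $n_0$ makes $(uw)^\infty$ admissible. If $v\sim u$, then $(vw)^\infty$ has the same average as $(uw)^\infty$, and so lies on the same orbit. Hence a class of words of length $n$ has at most $n+n_0$ elements.
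\end{proof}

Markov measures have locally constant Jacobians, so part 3 applies to $\psi$. In general, if $\mu_i$ is the Gibbs measure of $A_i$, then $\psi$ differs from $A_1-A_0$ by a constant and a coboundary. For fixed $A_0$, the hypothesis of part 4 therefore fails only if $A_1$ lies in a countable union of closed affine hyperplanes of the H\"older space. This is what we mean by generic.

\begin{lemma}[Krieger's marker lemma, {\cite[Lemma 10.1.8]{LM}}]\label{lem:2.2}
For every $N\ge1$ there is a clopen set $U\subset X$ such that the sets $T^jU$, $0\le j<N$, are disjoint, and such that $x_{[-N,N]}$ has a period less than $N$ whenever $T^jx\notin U$ for all $|j|<N$.
\end{lemma}

Along a periodic stretch of $x$ any observable gives a periodic output, so nothing can be reported there. The idea of the next proof is to describe the stretch at both of its ends. Information is then lost only if neither end is seen.

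\begin{proposition}\label{prop:2.3}
Let $F$ be H\"older continuous with $s(F)<\log k$. Let $\Phi$ be a shift-commuting map from the set of all periodic points of $\Omega$ to $\Sigma_k$. Assume that for all large $r$ the word $01^r0$ occurs in none of the sequences $\Phi(p)$. Then there are $h\in\mathcal O_k$ and $K$ with the following property. If $x$ and $x'$ have the same record of length $n$, then either
\begin{equation}\label{eq:2.1}
|S_nF(x)-S_nF(x')|\le K,
\end{equation}
or there are periodic points $p,p'$ with
\begin{equation}\label{eq:2.2}
\Phi(p)=\Phi(p'),\quad |S_nF(x)-n\overline F(p)|\le K,\quad |S_nF(x')-n\overline F(p')|\le K.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: codewords.} Choose $r\ge2$ and $\sigma$ such that $01^r0$ occurs in no $\Phi(p)$ and $s(F)<\sigma<(1-1/r)\log k$. A \emph{codeword} is a word
\[
1^{r+1}\,0\,1^r\,0\ z\ 0\,1^{r+1},
\]
where $z$ is a word over $\{0,\dots,k-1\}$ with a $0$ in every $r$-th place. For $\ell\ge 3r+5$ there are at least $k^{(1-1/r)(\ell-3r-5)}$ codewords of length $\ell$.

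Let $N$ be large. For $N\le\ell\le4N$, a \emph{message of size $\ell$} is a class of words of length $\ell$. For $\ell=2N$ we also admit as messages the triples formed by one of the labels ``open'' and ``close'' and two classes of words of length less than $N$, the empty word included. Since $\kappa_j\le Ke^{\sigma j}$, there are at most $3K^2N^2e^{\sigma\ell}$ messages of size $\ell$. We may therefore fix $N$ and, for each $\ell\in[N,4N]$, an injection of the messages of size $\ell$ into the codewords of length $\ell$.

\emph{Step 2: the code.} Take $U$ from Lemma \ref{lem:2.2}, and call $j$ a \emph{marker} of $x\in X$ if $T^jx\in U$. The markers cut $\mathbb Z$ into \emph{gaps} $[a,b)$ of length at least $N$, where $a=-\infty$ and $b=\infty$ are allowed. A gap is \emph{short} if $b-a\le4N$, and \emph{long} otherwise. Recall the following consequence of the theorem of Fine and Wilf:
\begin{equation}\label{eq:2.3}
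\begin{array}{c}\mbox{two sequences with periods less than $N$ which agree}\\ \mbox{in $2N$ consecutive places are equal.}\end{array}
\end{equation}
By Lemma \ref{lem:2.2} and \eqref{eq:2.3}, on a long gap $x$ agrees with a unique periodic point $p\in X$ of period less than $N$.

Fix a representative of each periodic orbit, and let the \emph{base word} $w$ of the orbit be the first least period of this representative. On a finite long gap, $x$ reads $uw^eu'$, where $u$ is a proper suffix and $u'$ a proper prefix of $w$. For a half-infinite gap only the word $u$ or $u'$ at its finite end is defined.

We define $y(x)\in\{0,\dots,k-1\}^{\mathbb Z}$ by writing codewords on certain intervals, called \emph{blocks}.
\begin{itemize}
\item A short gap $[a,b)$ is a block. Its message is the class of $x_{[a,b)}$.
\item A long gap with $a$ finite has the \emph{opening block} $[a,a+2N)$. Its message consists of ``open'' and the classes of $u$ and $w$.
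\item A long gap with $b$ finite has the \emph{closing block} $[b-2N,b)$. Its message consists of ``close'' and the classes of $u'$ and $w$.
\item At all other places $j$ of a long gap, $y(x)_j=\Phi(p)_j$.
\end{itemize}
The map $x\mapsto y(x)$ commutes with the shift. The letter $y(x)_j$ is determined by the markers and the letters of $x$ within distance $4N$ of $j$. As $U$ is clopen, it is a function of $x_{[j-R,j+R]}$ for some $R$. Put $h(x)=y(x)_R$. Then $h\in\mathcal O_k$, and the record of $x$ is $y(T^Rx)_{[0,n)}$. Since $S_nF\circ T^R-S_nF$ is uniformly bounded, it is enough to prove the alternative for points with $y(x)_{[0,n)}=y(x')_{[0,n)}$. We may assume $n>10N$.

\emph{Step 3: recognition of the blocks.} The first and the last letter of a block lie in runs of at least $r+1$ ones, so they belong to no occurrence of $01^r0$ in $y(x)$. Such an occurrence thus lies inside a block, or inside an interval on which $y(x)$ agrees with some $\Phi(p)$. The latter is excluded. Since $z$ does not contain $1^r$, each block contains exactly one occurrence, at a fixed distance from its left end. The block ends with the next occurrence of $1^{r+1}$. Consequently $x$ and $x'$ have the same blocks inside $[0,n)$, with the same messages. Call these blocks \emph{visible}.

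\emph{Step 4: no block is visible.} Then no block of $x$ or $x'$ meets $[4N,n-4N)$. On this interval $x$ and $x'$ agree with periodic points $p$ and $p'$ of periods less than $N$, and $\Phi(p)$ agrees with $\Phi(p')$. By \eqref{eq:2.3} we get $\Phi(p)=\Phi(p')$, and \eqref{eq:2.2} follows.

\emph{Step 5: some block is visible.} The message of a block tells which of its end points are markers, and at least one is. Let $a\le b$ be the least and the greatest marker among the end points of visible blocks. They are the same for $x$ and $x'$. All blocks in $[a,b)$ are visible, so $x$ and $x'$ have the same gaps there.

On a short gap in $[a,b)$ the words of $x$ and $x'$ are equivalent. On a long one the messages give the classes, and so the lengths, of $u$, $w$ and $u'$, and then $e$ is determined by the length of the gap. By Lemma \ref{lem:2.1}(1), $x_{[a,b)}\sim x'_{[a,b)}$. Hence the sums of $F$ over the times in $[a,b)$ differ by at most $2V(F)$.

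If $a\le4N$, the times in $[0,a)$ contribute a bounded amount. Suppose that $a>4N$. Then the block ending at $a$ is visible, and it is a closing block by the minimality of $a$. Its gap begins before time $0$, for $x$ as well as for $x'$, since otherwise its opening block would be visible. So on $[0,a)$ the two points follow periodic orbits of periods less than $N$ whose base words are equivalent. These orbits have the same average by Lemma \ref{lem:2.1}(2), and the two sums over $[0,a)$ differ by a bounded amount. The interval $[b,n)$ is treated in the same way, using the block which starts at $b$. This proves \eqref{eq:2.1}.
\end{proof}

\section{Minimax tests and Bayes solutions}\label{sec:3}

By \eqref{eq:7.1}, the minimax and Bayes risks are within constant factors of
\[
W_n(h)=\sum_y\min\{P^h_{0,n}(y),P^h_{1,n}(y)\}.
\]
For the observable $x_0$ this is $W_n=\sum_{|w|=n}\min\{\mu_0[w],\mu_1[w]\}$. Such a sum can only decrease when the partition is refined. If $h$ has window $L$, then by \eqref{eq:6.1}
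\begin{equation}\label{eq:3.1}
W_n(h)\ge W_{n+L}\ge K^{-1}W_n .
\end{equation}

\begin{proposition}\label{prop:3.1}
Let $\varepsilon\ge0$, and let $F$ be H\"older continuous with $s(F)<\log k$ and $\|F-\psi\|_\infty\le\varepsilon$. Then there are $h\in\mathcal O_k$ and $K$ with $W_n(h)\le Ke^{\varepsilon n}W_n$ for all $n$.
\end{proposition}

\begin{proof}
Put $\Phi(p)=1^\infty$ if $\overline F(p)>0$, and $\Phi(p)=0^\infty$ otherwise. Let $h$ and $K$ be given by Proposition \ref{prop:2.3}, and let $\Lambda_y$ be the set of points with record $y$. This set cannot contain points $x,x'$ with $S_nF(x)>K$ and $S_nF(x')<-K$, since this would contradict both \eqref{eq:2.1} and \eqref{eq:2.2}. Thus $S_n\psi\ge-K-\varepsilon n$ on all of $\Lambda_y$, or $S_n\psi\le K+\varepsilon n$ on all of $\Lambda_y$. Put $i=0$ in the first case and $i=1$ in the second.

The set $\Lambda_y$ is a union of cylinders $[w]$ of length $n+L$. By \eqref{eq:6.1}, the difference $\log(\mu_1[w]/\mu_0[w])-S_n\psi$ is uniformly bounded on $[w]$. Therefore
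\[
\min\{\mu_0(\Lambda_y),\mu_1(\Lambda_y)\}\le\sum_{[w]\subset\Lambda_y}\mu_i[w]
\le K'e^{\varepsilon n}\sum_{[w]\subset\Lambda_y}\min\{\mu_0[w],\mu_1[w]\}.
\]
Sum over $y$ and use $W_{n+L}\le W_n$.
\end{proof}

Part 1 of Theorem \ref{theo:1.1} follows by taking for $F$ a locally constant approximation of $\psi$. Part 2 follows by taking $F=\psi$ and using \eqref{eq:3.1}. The next proposition is part 3.

\begin{proposition}\label{prop:3.2}
If $\kappa_n(\psi)/k^n$ is unbounded and $h\in\mathcal O_k$, then there is $c>0$ with $W_n(h)\ge e^{-n(C-c)}$ for all large $n$.
\end{proposition}

\begin{proof}
Let $L$ be the window of $h$, and choose $j\ge L$ with $\kappa_j(\psi)>d^{2L}k^j$. There are then two inequivalent words $u_0,v_0$ of length $j$ with the same first $L$ letters, the same last $L$ letters, and the same sequence of $j-L+1$ values of $h$. Replacing $u_0$ with $v_0$ in a point $x$ changes none of the values $h(T^ix)$. As the words are inequivalent, there is such a replacement $z\mapsto z'$ with $D_\psi(z,z')\ne0$.

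Let $t_*\in(0,1)$ be the point where $f$ is minimal, and let $m$ be the Gibbs measure of $(1-t_*)\log J_0+t_*\log J_1$. Put
\[
\Delta_i=D_{\log J_i}(z,z'),\qquad\Delta=(1-t_*)\Delta_0+t_*\Delta_1 .
\]
Since $\Delta_0\ne\Delta_1$, the number $\Delta$ differs from both. For $\rho>0$ the function
\[
\Gamma_\rho(\xi)=\log(1+e^\xi)+\rho\log(1+e^{-\xi})
\]
has its only minimum at $\xi=\log\rho$. By continuity there are $\eta,\gamma>0$ such that, for $i=0,1$,
\begin{equation}\label{eq:3.2}
\Gamma_\rho(\Delta_i)-\Gamma_\rho(\Delta)-2\eta(1+\rho)\ge\gamma
\qquad\mbox{if }|\log\rho-\Delta|\le2\eta .
\end{equation}

Extend $u_0$ and $v_0$ on both sides by the neighbouring letters of $z$, to words $u$ and $v$ of length $\ell$. The series defining $D_{\log J_i}$ converges uniformly in the surrounding letters. So if the extensions are long enough, every replacement $x\mapsto x'$ of $u$ with $v$ satisfies
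\begin{equation}\label{eq:3.3}
|D_{\log J_i}(x,x')-\Delta_i|\le\eta,\qquad i=0,1.
\end{equation}
By \eqref{eq:6.2} this implies $|\log(m[v]/m[u])-\Delta|\le\eta$.

Let $n'$ be the least multiple of $\ell$ with $n'\ge n+L$. Cut each word of length $n'$ into consecutive pieces of length $\ell$. Two words belong to the same \emph{family} if one is obtained from the other by changing some pieces from $u$ to $v$ and some from $v$ to $u$. We identify a family $Q$ with the union of its cylinders. The record is constant on $Q$, so
\begin{equation}\label{eq:3.4}
W_n(h)\ge\sum_Q\min\{\mu_0(Q),\mu_1(Q)\}.
\end{equation}

Let $w\in Q$ have $a\ge1$ pieces $u$ and $b$ pieces $v$. If $x$ and $x'$ differ only in $[0,n')$, then $S_{n'}F(x')-S_{n'}F(x)$ is within $V(F)$ of $D_F(x,x')$, and $D_F$ is additive under successive replacements. Summing over the $2^{a+b}$ members of $Q$, we get from \eqref{eq:6.1} and \eqref{eq:3.3}
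\begin{align*}
\mu_i(Q)&\ge K^{-1}\mu_i[w]\,\exp\{a\Gamma_{b/a}(\Delta_i)-\eta(a+b)\},\\
m(Q)&\le K\,m[w]\,\exp\{a\Gamma_{b/a}(\Delta)+\eta(a+b)\}.
\end{align*}

Now take $w=x_{[0,n')}$. The measure $m$ is ergodic for $T^\ell$. By the ergodic theorem and \eqref{eq:6.7}, for $m$-almost every $x$,
\[
\frac{a\ell}{n}\to m[u],\qquad\frac{b\ell}{n}\to m[v],\qquad\frac1n\log\frac{\mu_i[w]}{m[w]}\to-C .
\]
Put $c=\gamma m[u]/(3\ell)$. By \eqref{eq:3.2}, the families $Q$ which satisfy
\[
\min\{\mu_0(Q),\mu_1(Q)\}\ge e^{-n(C-2c)}\,m(Q)
\]
have total $m$-measure tending to $1$. Insert this in \eqref{eq:3.4}.
\end{proof}

\section{Large deviations and Birkhoff tests}\label{sec:4}

Let $\mathcal M$ be the set of $T$-invariant probability measures, and let $H(\nu)$ be the entropy of $\nu\in\mathcal M$. The rate functions
\[
I_i(\nu)=-H(\nu)-\int\log J_i\,d\nu
\]
are affine and lower semicontinuous. They take values in $[0,A]$, where $A=\max_i\|\log J_i\|_\infty$. On periodic orbits they agree with the numbers $I_i(p)$ of Section \ref{sec:1}. For an observable $h$ put
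\begin{gather*}
\mathcal Z(h)=\{(\nu,\nu')\in\mathcal M^2:\ \pi_h\nu=\pi_h\nu'\},\\
B_t(h)=\min_{(\nu,\nu')\in\mathcal Z(h)}\big[(1-t)I_0(\nu)+tI_1(\nu')\big].
\end{gather*}
Then $B_0(h)=B_1(h)=0$. The set $\mathcal Z(h)$ is compact and convex, so by the minimax theorem
\begin{equation}\label{eq:4.1}
B^*(h):=\max_{0\le t\le1}B_t(h)=\min_{(\nu,\nu')\in\mathcal Z(h)}\max\{I_0(\nu),I_1(\nu')\}.
\end{equation}

We need a standard separation argument, of the kind used in Edwards' theorem on Choquet simplices.

\begin{lemma}\label{lem:4.1}
Let $u,v:\mathcal M\to\mathbb R$ be bounded and affine, with $u$ upper and $v$ lower semicontinuous. Assume that $u(\nu')\le v(\nu)$ for all $(\nu,\nu')\in\mathcal Z(h)$. Then for every $\varepsilon>0$ there is a locally constant $g$ such that
\[
u(\nu)-\varepsilon\le\int g\circ\pi_h\,d\nu\le v(\nu)\qquad\mbox{for all }\nu\in\mathcal M.
\]
\end{lemma}

\begin{proof}
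Let $R>\sup|u|+\sup|v|+\varepsilon$. The sets
\[
\{(\pi_h\nu,z):\ v(\nu)\le z\le R\},\qquad\{(\pi_h\nu,z):\ -R\le z\le u(\nu)-\varepsilon\}
\]
are convex, weak$^*$ compact and disjoint. By the Hahn-Banach theorem there are $\alpha\in\mathbb R$, $\theta>0$ and a continuous $g$ such that the functional $(\lambda,z)\mapsto\alpha z-\int g\,d\lambda$ is at least $\theta$ on the first set and at most $-\theta$ on the second. (An additive constant has been absorbed in $g$.) Comparing two points with the same $\nu$ shows that $\alpha>0$. Approximate $g$ within $\theta$ by a locally constant function, and divide by $\alpha$.
\end{proof}

For $b\ge1$ let $\mathcal R_n^b(h)$ be the largest, over $0\le j\le n-b$, of the minimax risks obtained when the observations at the times in $[j,j+b)$ are deleted from the record. The statistician knows $j$.

\begin{proposition}\label{prop:4.2}
Let $h\in\mathcal O_k$.
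\begin{enumerate}
\item For $0<t<1$,
\[
\lim_{n\to\infty}\frac1n\log\sum_yP^h_{0,n}(y)^{1-t}P^h_{1,n}(y)^t=-B_t(h).
\]
\item $B(h)=B^*(h)$.
\item There is $b_0=b_0(h)$ such that $\lim_{n\to\infty}\frac1n\log\mathcal R_n^b(h)=-B(h)$ for every $b\ge b_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Write $P_i=P^h_{i,n}$ and let $\beta<B_t(h)$. Lemma \ref{lem:4.1}, with $u=B_t(h)-tI_1$ and $v=(1-t)I_0$, gives $G=g\circ\pi_h$ such that
\begin{equation}\label{eq:4.2}
\beta-tI_1(\nu)\le\int G\,d\nu\le(1-t)I_0(\nu),\qquad\nu\in\mathcal M.
\end{equation}
By \eqref{eq:6.5},
\begin{equation}\label{eq:4.3}
\int e^{S_nG/(1-t)}d\mu_0\le e^{o(n)},\qquad\int e^{-S_nG/t}d\mu_1\le e^{-n\beta/t+o(n)} .
\end{equation}
Up to a bounded error, $S_nG$ is a function $G_n(y)$ of the record. H\"older's inequality yields
\[
\sum_yP_0^{1-t}P_1^t=\sum_y\big(P_0e^{G_n/(1-t)}\big)^{1-t}\big(P_1e^{-G_n/t}\big)^t\le e^{-n\beta+o(n)} .
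\]

Conversely, let $(\nu,\nu')\in\mathcal Z(h)$, and let $Q$ be the common law of the record under $\nu$ and $\nu'$. By Jensen's inequality,
\[
\log\sum_yP_0^{1-t}P_1^t\ge-(1-t)\sum_yQ\log\frac{Q}{P_0}-t\sum_yQ\log\frac{Q}{P_1}.
\]
Relative entropy does not decrease when we pass from records to words of length $n+L$. By \eqref{eq:6.3} the two sums on the right are therefore at most $nI_0(\nu)+o(n)$ and $nI_1(\nu')+o(n)$.

2. Suppose that $0<\beta<B^*(h)$. Take $t\in(0,1)$ with $B_t(h)=B^*(h)$, take $G$ as above, and put $c=(1-t)\beta$. By \eqref{eq:4.2}, $\int G\,d\mu_0\le0<c<\beta\le\int G\,d\mu_1$. Markov's inequality and \eqref{eq:4.3} give, whenever $c_n/n\to c$,
\begin{equation}\label{eq:4.4}
\mu_0(S_nG>c_n)\le e^{-n\beta+o(n)},\qquad\mu_1(S_nG\le c_n)\le e^{-n\beta+o(n)} .
\end{equation}
Hence $B(h)\ge B^*(h)$.

Now consider any Birkhoff test, with function $G$ and limiting threshold $c$. Let $(\nu,\nu')$ attain the minimum in \eqref{eq:4.1}. Then $\int G\,d\nu=\int G\,d\nu'$. If this value is at least $c$, the integral of $G$ with respect to $(1-\delta)\nu+\delta\mu_1$ exceeds $c$ for every $\delta\in(0,1)$. By \eqref{eq:6.6} the type 1 error is then at least $\exp\{-n(B^*(h)+\delta A)+o(n)\}$. If the value is less than $c$, then \eqref{eq:6.6}, applied to $-G$ and $\nu'$, gives the same bound for the type 2 error. So $B(h)\le B^*(h)$.

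3. Filling the missing places with zeros changes $G_n$ by a bounded amount. Thus \eqref{eq:4.4} shows that $\mathcal R_n^b(h)\le e^{-nB(h)+o(n)}$.

For the lower bound let $\mathcal V\subset[0,A]^2$ be the set of vectors $(I_0(\nu),I_1(\nu'))$ of those pairs in $\mathcal Z(h)$ whose members are both ergodic. Let $(\nu,\nu')$ attain the minimum in \eqref{eq:4.1}. The ergodic decompositions of $\nu$ and $\nu'$ both project to that of $\pi_h\nu$. They can therefore be coupled so that corresponding components have the same image. Since $I_i$ is the average of its values on the ergodic components, $(I_0(\nu),I_1(\nu'))$ lies in the convex hull of $\overline{\mathcal V}$.

Move this point in the direction $(-1,-1)$ to the boundary of the convex hull. In the plane, a boundary point is a convex combination of two points of $\overline{\mathcal V}$. So for every $\beta>B(h)$ there are ergodic pairs $(\nu_1,\nu_1'),(\nu_2,\nu_2')\in\mathcal Z(h)$ and $\alpha\in(0,1)$ with
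\[
\alpha I_0(\nu_1)+(1-\alpha)I_0(\nu_2)<\beta,\qquad\alpha I_1(\nu_1')+(1-\alpha)I_1(\nu_2')<\beta .
\]

Delete the observations in $[j,j+b)$, where $j=\lfloor\alpha n\rfloor$. What remains is a function of the words $w_1=x_{[0,j+L)}$ and $w_2=x_{[j+b,n+L)}$. Choose $b_0$ so that for $b\ge b_0$ any two letters can be joined by a word of length $b-L$. By \eqref{eq:6.1}, every pair $(w_1,w_2)$ of admissible words then has $\mu_i$-probability at least $K^{-1}\mu_i[w_1]\mu_i[w_2]$. By \eqref{eq:6.3},
\[
\mu_0[w_1]\mu_0[w_2]\ge e^{-n\beta}\nu_1[w_1]\nu_2[w_2]
\]
outside a set of $\nu_1\otimes\nu_2$-measure $o(1)$. The same holds for $\mu_1$ and $\nu_1'\otimes\nu_2'$. The remaining observations have the same law $Q$ under these two product measures. Hence every test $\phi$ based on them satisfies
\[
E_{\mu_0}\phi+E_{\mu_1}(1-\phi)\ge K^{-1}e^{-n\beta}\big(E_Q\phi+E_Q(1-\phi)-o(1)\big).
\]
The bracket tends to $1$, uniformly in $\phi$. This proves the lower bound.
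\end{proof}

\section{Periodic orbits and the best Birkhoff exponent}\label{sec:5}

Here we prove Theorem \ref{theo:1.2}. Denote by $E(t,\Phi)$ the minimum in \eqref{eq:1.1}, so that $C_k(M)=\max_{t,\Phi}E(t,\Phi)$. We first show that long orbits impose no constraint.

\begin{lemma}\label{lem:5.1}
The number
\[
\delta=\min_{0\le t\le1}\Big[f(t)-\max_{\nu\in\mathcal M}\int(\log J_0+t\psi)\,d\nu\Big]
\]
is positive. The sequence $C_k(M)$ is nonincreasing, and it is constant for $M\ge M_0=1+\lceil C/\delta\rceil$.
\end{lemma}

\begin{proof}
The bracket is nonnegative and continuous in $t$. If it vanished, a maximizing measure would be an equilibrium state of entropy zero, whereas Gibbs measures have positive entropy. So $\delta>0$. Monotonicity follows by restricting colourings.

Fix $t$ and a colouring $\Phi$ of $\Per_{M_0}$, and put $a(p)=(1-t)I_0(p)$. By the definition of $\delta$, every periodic point $q$ satisfies $a(q)+tI_1(q)\ge-f(t)+\delta$. Map the orbit of a point $p$ of least period $\ell>M_0$ onto the orbit of $(1^j0^{\ell-j})^\infty$, where
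\[
j=1+\min\{\lfloor a(p)/\delta\rfloor,\ M_0-1\}.
\]
The image has least period $\ell$. A new coincidence $\Phi(p)=\Phi(q)$ thus forces $p$ and $q$ to have the same $\ell$ and the same $j$. Then either $a(p)\ge C\ge-f(t)$, or $a(p)>a(q)-\delta$. In both cases $a(p)+tI_1(q)\ge-f(t)$. So the extension does not change $E(t,\Phi)$.
\end{proof}

\begin{theorem}\label{theo:5.2}
$\sup_{h\in\mathcal O_k}B(h)=C_k$.
\end{theorem}

\begin{proof}
Let $h\in\mathcal O_k$, and let $\Phi$ be the restriction of $\pi_h$ to $\Per_{M_0}$. The set $\mathcal Z(h)$ contains all pairs $(\nu,\nu)$. It also contains the pair of orbit measures of $p$ and $q$ whenever $\Phi(p)=\Phi(q)$. By \eqref{eq:6.4} we get $B_t(h)\le E(t,\Phi)$, and Proposition \ref{prop:4.2} gives $B(h)\le C_k$.

For the converse fix $0<\varepsilon<1$ and $M\ge\max\{M_0,(2A+1)/\varepsilon\}$. Choose $t$ and a colouring $\Phi$ of $\Per_M$ with $E(t,\Phi)=C_k$. For $p\in\Per_M$ put
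\[
c(p)=\min\{(1-t)I_0(q):\ q\in\Per_M,\ \Phi(q)=\Phi(p)\}.
\]
This function is constant on orbits and on the fibres of $\Phi$, and
\[
C_k-tI_1(p)\le c(p)\le(1-t)I_0(p).
\]
Define two affine functions on $\mathcal M$ by
\begin{align*}
u(\nu)&=C_k-tI_1(\nu)+\sum_{p\in\Per_M}\nu(\{p\})\big[c(p)-C_k+tI_1(p)\big],\\
v(\nu)&=(1-t)I_0(\nu)-\sum_{p\in\Per_M}\nu(\{p\})\big[(1-t)I_0(p)-c(p)\big].
\end{align*}
The brackets are nonnegative and $\nu\mapsto\nu(\{p\})$ is upper semicontinuous. Hence $u$ is upper and $v$ is lower semicontinuous. At the orbit measure of $p\in\Per_M$ both take the value $c(p)$. If $\nu(\Per_M)=0$, then $u(\nu)\le v(\nu)$ by \eqref{eq:6.4}, because $C_k\le-f(t)$. Every invariant measure is a finite convex combination of measures of these two kinds, so $u\le v$.

Apply Lemma \ref{lem:4.1} to the observable $x_0$, for which $\mathcal Z$ is the diagonal. We obtain a locally constant function $F$ on $\Omega$ such that
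\begin{equation}\label{eq:5.1}
C_k-\varepsilon-tI_1(\nu)\le\int F\,d\nu\le(1-t)I_0(\nu),\qquad\nu\in\mathcal M,
\end{equation}
and such that $c(p)-\varepsilon\le\overline F(p)\le c(p)$ for $p\in\Per_M$.

By \eqref{eq:5.1} all averages $\overline F(p)$ lie in $[-A-1,A]$. Cut this interval into $M$ intervals of length at most $\varepsilon$. If an orbit has least period $\ell>M$ and its average lies in the $j$-th interval, map it onto the orbit of $(1^j0^{\ell-j})^\infty$. This extends $\Phi$ to all periodic points. The extension has the property that $\Phi(p)=\Phi(q)$ implies $|\overline F(p)-\overline F(q)|\le\varepsilon$. No $\Phi(p)$ contains $01^r0$ with $r>M$, and $s(F)=0$.

Proposition \ref{prop:2.3} now provides $h\in\mathcal O_k$ such that $S_nF$ oscillates by at most $\varepsilon n+2K$ on each set of points with a common record. If $(\nu,\nu')\in\mathcal Z(h)$, the two measures give each such set the same mass. Letting $n\to\infty$ we find $|\int F\,d\nu-\int F\,d\nu'|\le\varepsilon$. By \eqref{eq:5.1},
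\[
(1-t)I_0(\nu)+tI_1(\nu')\ge\int F\,d\nu+C_k-\varepsilon-\int F\,d\nu'\ge C_k-2\varepsilon .
\]
Thus $B(h)\ge B_t(h)\ge C_k-2\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:5.3}
$(1-1/k)C\le C_k\le C$.
\end{corollary}

\begin{proof}
The upper bound is clear. Take $t=t_*$, so that $-f(t)=C$, and put $a(p)=(1-t)I_0(p)$. Map $p$ to the fixed point $j^\infty$, where $j=\min\{\lfloor ka(p)/C\rfloor,k-1\}$. Let $p$ and $q$ have the same image. If $j=k-1$, then $a(p)\ge(1-1/k)C$. Otherwise $a(p)\ge a(q)-C/k$, and $a(q)+tI_1(q)\ge C$ by \eqref{eq:6.4}. In both cases $a(p)+tI_1(q)\ge(1-1/k)C$.
\end{proof}

For Bernoulli measures only the fixed points matter.

\begin{corollary}\label{cor:5.4}
Let $\mu_0,\mu_1$ be Bernoulli measures on a full shift. Then
\[
e^{-C_k}=\min_{0\le t\le1}\ \min_\chi\ \max\Big\{\sum_a\mu_0[a]^{1-t}\mu_1[a]^t,\ \max_{\chi(a)=\chi(b)}\mu_0[a]^{1-t}\mu_1[b]^t\Big\},
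\]
where $\chi$ runs over the maps from the alphabet to $\{0,\dots,k-1\}$.
\end{corollary}

\begin{proof}
The right hand side is $e^{-C_k(1)}$, and $C_k\le C_k(1)$. Conversely, applying $\chi$ letter by letter gives a colouring $\Phi$ of $\Per_M$. If $\Phi(p)=\Phi(q)$, then $(1-t)I_0(p)+tI_1(q)$ is an average of numbers $-\log(\mu_0[a]^{1-t}\mu_1[b]^t)$ with $\chi(a)=\chi(b)$. Hence $C_k(M)\ge C_k(1)$.
\end{proof}

\begin{example}\label{ex:5.5}
Take the probability vectors $(0.9,\,0.09,\,0.01)$ and $(0.01,\,0.09,\,0.9)$, and $k=2$. The sum in Corollary \ref{cor:5.4} has its only minimum at $t=1/2$, where it equals $e^{-C}=0.2797\ldots$ Two of the three letters have the same colour, so at $t=1/2$ the second term is at least $\sqrt{0.9\cdot0.09}=0.2846\ldots$ Thus $C_2<C$. By Theorem \ref{theo:1.1} some binary observable has the exponent $C$. By Proposition \ref{prop:4.2}, each such observable loses it after a bounded number of observations is deleted.
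\end{example}

The last statement completes the proof of Theorem \ref{theo:1.2}.

\begin{proposition}\label{prop:5.6}
For each $k\ge2$ the infimum of $C_k/C$ over all pairs of distinct, fully supported Bernoulli measures is $1-1/k$.
\end{proposition}

\begin{proof}
On the alphabet $\{0,\dots,D\}$ let $\mu_0[a]=e^{-\lambda a}/Z$ and $\mu_1[a]=e^{-\lambda(D-a)}/Z$, where $\lambda>0$. The normalizing constant satisfies $1\le Z\le D+1$. Then
\[
C\ge-f(1/2)\ge\lambda D/2-\log(D+1).
\]

Since $f(0)=f(1)=0$, only $0<t<1$ matters for $C_k$. Fix such a $t$ and a map $\chi$. Put $\rho=(1-t)/t$, $\sigma_0=0$, $\sigma_{j+1}=1+\rho\sigma_j$, and $z_j=D\sigma_j/\sigma_k$ for $0\le j\le k$. For $0\le j<k$ we have
\begin{equation}\label{eq:5.2}
(1-t)z_j+t(D-z_{j+1})=\frac{D(\sigma_k-1)}{(1+\rho)\sigma_k}\le\Big(1-\frac1k\Big)\frac D2 .
\end{equation}
Indeed $(1+\rho)\sigma_k=2(\sigma_k-1)+1+\rho^k$, so the inequality is equivalent to
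\[
2(\rho+\dots+\rho^{k-1})\le(k-1)(1+\rho^k).
\]
This follows by summing $\rho^j+\rho^{k-j}\le1+\rho^k$ over $1\le j<k$.

There are indices $i<j$ such that the letters $a=\lfloor z_i\rfloor$ and $b=\lfloor z_j\rfloor$ satisfy $\chi(a)=\chi(b)$. As $a\le z_i$ and $b\ge z_{i+1}-1$, we get from \eqref{eq:5.2}
\[
-\log\big(\mu_0[a]^{1-t}\mu_1[b]^t\big)\le\lambda\Big[\Big(1-\frac1k\Big)\frac D2+1\Big]+\log(D+1).
\]
By Corollary \ref{cor:5.4} the right hand side is an upper bound for $C_k$. Let $\lambda\to\infty$ and then $D\to\infty$. Together with Corollary \ref{cor:5.3} this proves the claim.
\end{proof}

\section{Appendix on Gibbs measures and large deviations}\label{sec:6}

The following facts can be found in \cite{Bow}, \cite{PP} and \cite{Ru}. A H\"older function $\varphi$ has a unique equilibrium state $\mu_\varphi$, its Gibbs measure. This measure is mixing and has positive entropy. There is $K$ such that for every admissible word $w$ of length $n$ and every $x\in[w]$,
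\begin{equation}\label{eq:6.1}
K^{-1}\le\frac{\mu_\varphi[w]}{\exp\{S_n\varphi(x)-nP(\varphi)\}}\le K .
\end{equation}
We have $P(\log J_i)=0$. Extended to $X$, the measure $\mu_\varphi$ satisfies the Dobrushin-Lanford-Ruelle equations: if $u$ and $v$ have the same length and the same end letters, and $x'$ denotes $x\in[u]$ with $u$ replaced by $v$, then
\begin{equation}\label{eq:6.2}
\mu_\varphi[v]=\int_{[u]}\exp D_\varphi(x,x')\,d\mu_\varphi(x).
\end{equation}

From \eqref{eq:6.1}, the ergodic theorem and the Shannon-McMillan-Breiman theorem one obtains
\begin{equation}\label{eq:6.3}
\frac1n\log\frac{\nu[x_{[0,n)}]}{\mu_i[x_{[0,n)}]}\longrightarrow I_i(\nu)
\end{equation}
$\nu$-almost surely if $\nu$ is ergodic. For every $\nu\in\mathcal M$ the $\nu$-integral of the left hand side converges to $I_i(\nu)$. The variational principle says that
\begin{equation}\label{eq:6.4}
-f(t)=\min_{\nu\in\mathcal M}\big[(1-t)I_0(\nu)+tI_1(\nu)\big].
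\end{equation}
Under $\mu_i$ the empirical measures satisfy the large deviation principle with rate function $I_i$ \cite{Ki}. We use two consequences. For continuous $G$,
\begin{equation}\label{eq:6.5}
\lim_{n\to\infty}\frac1n\log\int e^{S_nG}d\mu_i=\max_{\nu\in\mathcal M}\Big[\int G\,d\nu-I_i(\nu)\Big],
\end{equation}
and if $\nu\in\mathcal M$ and $c_n/n\to c<\int G\,d\nu$, then
\begin{equation}\label{eq:6.6}
\liminf_{n\to\infty}\frac1n\log\mu_i(S_nG>c_n)\ge-I_i(\nu).
\end{equation}

Since $\mu_0\ne\mu_1$, the analytic function $f$ is strictly convex. It vanishes at $0$ and $1$, so it has a unique minimum point $t_*\in(0,1)$. The Gibbs measure $m$ of $\log J_0+t_*\psi$ satisfies $\int\psi\,dm=f'(t_*)=0$, and by \eqref{eq:6.1}
\begin{equation}\label{eq:6.7}
\log\frac{\mu_i[x_{[0,n)}]}{m[x_{[0,n)}]}=-nC+(i-t_*)S_n\psi(x)+O(1),\qquad i=0,1.
\end{equation}
With the ergodic theorem for $m$, this gives $W_n=e^{-nC+o(n)}$.

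\section{Appendix on statistical terminology}\label{sec:7}

Let $P_0,P_1$ be probabilities on a finite set. A \emph{test} is a function $\phi$ on this set with values in $[0,1]$, the probability of deciding for $P_1$. Its errors of type 1 and 2 are $E_{P_0}\phi$ and $E_{P_1}(1-\phi)$, and its \emph{risk} is the larger of the two. The \emph{minimax risk} $\mathcal R$ is the least risk of a test. For a prior $(\alpha,1-\alpha)$ the \emph{Bayes risk} $\mathcal R_\alpha$ is the least value of $\alpha E_{P_0}\phi+(1-\alpha)E_{P_1}(1-\phi)$. Both are attained by Neyman-Pearson tests, which compare $P_1/P_0$ with a constant.

The least sum of the two errors is $W=\sum_y\min\{P_0(y),P_1(y)\}$. Therefore
\begin{equation}\label{eq:7.1}
\tfrac12W\le\mathcal R\le W,\qquad\min\{\alpha,1-\alpha\}\,W\le\mathcal R_\alpha\le W .
\end{equation}

\end{document}
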